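# Sharp Thresholds for Label Switching in Attributed Dynamic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Community labels in a dynamic network can be compared across time only if one matching to the true communities is valid for every snapshot. The failure of this property is known as label switching. We determine for how long it can be avoided in the dynamic stochastic block model with Markov memberships and node attributes. With $n$ nodes, known parameters and diverging degrees, consistent labelling is possible for up to $e^{n(\Gamma+o(1))}$ snapshots and impossible beyond. We give $\Gamma$ exactly for online, worst-case and time-averaged accuracy, and attain it in polynomial time per snapshot. We also give the exact exponent for slowly drifting communities, where single snapshots may be too sparse to cluster. For two symmetric communities, any informative attribute at least squares the worst-case horizon. As far as we know, these are the first sharp thresholds for label switching.

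## 1 Introduction

The dynamic stochastic block model, in which each node's membership follows a Markov chain, is a standard description of evolving communities (Yang et al., 2011; Matias and Miele, 2017). Clustering one snapshot produces groups with arbitrary names. To say that a node has moved, or that a community has grown, these names must be matched over time. A common practice is to match consecutive snapshots by overlap (Palla et al., 2007; Greene et al., 2010), so a single wrong match corrupts every later label.

Theory for dynamic block models includes error bounds for smoothed spectral clustering (Pensky and Zhang, 2019; Keriven and Vaiter, 2022), which allow a different permutation at each time. Detectability thresholds have been studied for Markov labels (Ghasemian et al., 2016; Dall'Amico et al., 2020) and for attributed multilayer networks (Gong et al., 2026). These concern the signal needed to beat random guessing. Stable embeddings (Gallagher et al., 2021) identify node/time pairs with the same expected adjacency row, but a community's row changes whenever other nodes move.

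The closest work addresses label switching directly. Matias and Miele (2017) identify it as a central difficulty of the model. They prove identifiability up to one global permutation using within-community parameters that are distinct and constant in time, which excludes the planted partition model. Longepierre and Matias (2019) prove consistency of parameter estimates from $T$ snapshots when $\log T=o(n)$. Lin and Lei (2024) study when consecutive memberships can be aligned by overlap. These works leave open when label switching is unavoidable, and which alignment rule is optimal.

We answer both questions. The natural guess, that switching is governed by the symmetries of the model, is incomplete. Over long periods some communities become temporarily empty, and those that remain may acquire new symmetries. The correct exponent is the smallest Chernoff information (Chernoff, 1952) over sequences of such *local* symmetries.

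Our estimator, aligned list decoding (ALD), builds a list of plausible labellings at each time and then chooses a path through the lists. The lists fail with probability $e^{-\omega(n)}$. For this we combine max-norm estimation (Srebro and Shraibman, 2005) with Grothendieck's inequality, as used for sparse graphs by Guédon and Vershynin (2016). The analysis of the path adapts the error events of Viterbi decoding (Forney, 1973). The converse holds for every estimator, whatever its running time.

## 2 Theory & Methods

For $t\in[T]$ we observe an adjacency matrix $A^t\in\{0,1\}^{n\times n}$ and attributes $C_i^t$ in a finite set $\mathcal X$. The unknown labels are $Z^t\in[K]^n$, with $K\ge2$ fixed. Let $d(y,z)$ be the fraction of coordinates on which two labellings differ. We use the losses

$$
\mathcal L_{\max}=\min_{\tau\in S_K}\max_{t\in[T]} d(\hat Z^t,\tau Z^t),\qquad
\mathcal L_{\rm avg}=\min_{\tau\in S_K}\frac1T\sum_{t=1}^T d(\hat Z^t,\tau Z^t).
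$$

In both, one permutation must serve for all times. An estimator is *online* if $\hat Z^t$ uses only the data up to time $\max(t,2)$.

### 2.1 Aligned List Decoding

The procedure uses a sparsity factor $\rho\in(0,1]$, a symmetric matrix $B\in[0,1]^{K\times K}$, a transition matrix $\Pi$ with stationary law $\pi$, and distributions $f_1,\dots,f_K$ on $\mathcal X$. For a single-node trajectory $\omega=(a_r,x_r)_{r=0}^L$, write

$$
P(\omega)=\pi_{a_0}\prod_{r=1}^L\Pi_{a_{r-1}a_r}\prod_{r=0}^L f_{a_r}(x_r).
$$

For $y\in[K]^n$, let $M(y)=(B_{y_iy_j})_{i,j\in[n]}$ and let $F(y)$ have rows $f_{y_i}$. We append attributes as weighted extra columns, a device used by Ceccherini et al. (2025):

$$
M_\alpha(y)=\big(M(y)\mid \alpha\sqrt n\,F(y)\big),\qquad \alpha\in\{0,1\}.
$$

Let $\mathcal M$ be the set of $n\times n$ matrices $XY^\top$ such that the rows of $X$ have norm at most $1$ and the rows of $Y$ have norm at most $\sqrt K$. This max-norm ball is compact and convex, and it contains every $M(y)$. Let $\zeta$ be the smallest positive number among the $|B_{ab}-B_{a'b'}|$ and the $\|f_a-f_b\|_2$.

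**Algorithm 1** Aligned list decoding (ALD).

*Input:* the data, the parameters, a window length $\ell$, a weight $\alpha$ and a tolerance $\kappa$.

1. Split $[T]$ into consecutive windows with lengths in $[\ell,2\ell)$.
2. For each window $I$, project $\bar A=(\rho|I|)^{-1}\sum_{t\in I}A^t$ onto $\mathcal M$ in Frobenius norm. Append $\alpha\sqrt n\,\hat F$, where row $i$ of $\hat F$ is the empirical distribution of $(C_i^t)_{t\in I}$. Call the result $\hat M$.
3. For every nonempty set of labels and every assignment of distinct centre nodes to these labels, give each row of $\hat M$ the label of its nearest centre. Break ties by the centre's node index. Put the resulting labelling $y$ in the window's list if $\|\hat M-M_\alpha(y)\|_F\le\zeta\kappa n/2$.
4. Choose one labelling from each list.
   - *Fixed drift* ($\ell=1$): maximise $\Lambda(y)=\sum_i\log P\big((y_i^t,C_i^t)_{t\in[T]}\big)$.
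   - *Slow drift:* start with any member of the first list, then repeatedly choose a member of the next list closest in $d$ to the last choice.

*Output:* for each $t$, the labelling chosen for its window. If a list is empty, the output is arbitrary.

### 2.2 Attributed Dynamic Block Model

**Definition 1 (Model).** The sequences $(Z_i^t)_{t\in[T]}$, $i\in[n]$, are independent stationary Markov chains with transition matrix $\Pi$. Given the labels, the variables

$$
A_{ij}^t\sim\text{Bernoulli}(\rho B_{Z_i^tZ_j^t})\quad(i<j),\qquad C_i^t\sim f_{Z_i^t}
$$

are independent, and $A^t$ is symmetric with zero diagonal. The matrix $B$ and the strictly positive distributions $f_a$ do not depend on $n$. Taking $|\mathcal X|=1$ gives the unattributed model.

Let $H$ be the group of permutations of $[K]$ that preserve both $B$ and $(f_a)$. Let $G\subseteq H$ consist of those that also preserve $\Pi$.

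**Definition 2 (Switches).** A *local symmetry* is a pair $(u,D)$, with $u\in S_K$ and $\emptyset\ne D\subseteq[K]$, such that $B_{ua,ub}=B_{ab}$ for all $a,b\in D$. It *moves* $a$ if $a\in D$ and $ua\neq a$.

A *pattern* of length $L\ge1$ is a sequence $\mathbf u=(u_r,D_r)_{r=0}^L$ of local symmetries. A *switch* is a pattern that starts with $(\mathrm{id},[K])$ and in which some term moves a label. A switch is

- *open* if its last term moves a label;
- *closed* if its last term is $(\gamma,[K])$ with $\gamma\in G$;
- *permanent* if it is both open and closed.

If all nodes have labels in $D_r$ at step $r$, relabelling them by $u_r$ leaves the law of the graphs unchanged. Only the transitions and the attributes can then reveal the switch.

**Definition 3 (Horizon exponents).** Write $\mathbf u\omega=(u_ra_r,x_r)_{r=0}^L$ and

$$
\beta(\mathbf u)=\min_{0\le s\le1}\ \sum_{\omega:\ a_r\in D_r\ \forall r}P(\omega)^{1-s}P(\mathbf u\omega)^s .
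$$

Let $\Gamma_{\rm on}$, $\Gamma_{\max}$ and $\Gamma_{\rm avg}$ be the infima of $-\log\beta(\mathbf u)$ over open, closed and permanent switches respectively, with $\inf\emptyset=\infty$.

### 2.3 Theoretical Results

All limits are as $n\to\infty$, and $\rho$ and $T$ may depend on $n$.

**Assumption 1 (Distinguishable pairs).** For $a\ne b$, the numbers $B_{aa},B_{ab},B_{bb}$ are not all equal.

**Assumption 2 (Fixed drift).** The matrix $\Pi$ is fixed and has positive entries, and $n\rho\to\infty$.

**Assumption 3 (Two snapshots can be aligned).** If $\gamma,\gamma'\in H$ satisfy $\pi_{\gamma a}\Pi_{\gamma a,\gamma'b}=\pi_a\Pi_{ab}$ for all $a,b$, then $\gamma=\gamma'$.

**Assumption 4 (Slow drift).** We have $\Pi=\mathrm{Id}+\varepsilon Q$, where $Q$ is a fixed generator with positive off-diagonal entries, $\varepsilon\to0$ and $n\rho/\varepsilon\to\infty$.

Assumption 1 says that no two communities together form a homogeneous random graph. Assumption 2 allows degrees to diverge arbitrarily slowly. Assumption 3 is necessary already for $T=2$, since otherwise $(Z^1,Z^2)$ and $(\gamma Z^1,\gamma'Z^2)$ have the same posterior probability. Assumption 4 is an alternative to Assumptions 2 and 3, and it allows the degrees in a single snapshot to vanish.

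The online form of ALD runs Algorithm 1 on the first $t\ge2$ snapshots. It relabels the resulting path by the element of $G$ that brings its first labelling closest to the first labelling found at $t=2$. It then reports the last labelling, or both labellings when $t=2$. Tuning parameters are given in Section 2.5.

**Theorem 1 (Label-switching horizon).** Suppose Assumptions 1–3 hold and $T\ge2$. Let $(\mathcal L,\Gamma)$ be $(\mathcal L_{\max},\Gamma_{\max})$, or $(\mathcal L_{\rm avg},\Gamma_{\rm avg})$, or $(\mathcal L_{\max},\Gamma_{\rm on})$ with estimators required to be online.

(a) If $\limsup n^{-1}\log T<\Gamma$, then ALD satisfies $\mathcal L\to0$ in probability.

(b) If $\liminf n^{-1}\log T>\Gamma$, there is $\delta>0$ such that every estimator satisfies $\limsup\mathbb P(\mathcal L\le\delta)\le1/4$. For $\mathcal L_{\max}$, this probability tends to zero.

Under slow drift the exponent has a simpler form. Call $U\subseteq[K]$ *ambiguous* if there are distinct $a,b\notin U$ with

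$$
B_{aa}=B_{bb},\qquad f_a=f_b,\qquad B_{ac}=B_{bc}\ \text{ for all }c\in U.
$$

Let $\Gamma_{\rm slow}$ be the minimum of $-\log\pi(U)$ over ambiguous sets, or $\infty$ if there is no nonempty ambiguous set.

**Theorem 2 (Slow drift).** Suppose Assumptions 1 and 4 hold and $\varepsilon T\ge1$.

(a) If $\limsup n^{-1}\log(\varepsilon T)<\Gamma_{\rm slow}$, then ALD satisfies $\mathcal L_{\max}\to0$ in probability.

(b) If $\liminf n^{-1}\log(\varepsilon T)>\Gamma_{\rm slow}$, there is $\delta>0$ such that every estimator satisfies $\mathbb P(\mathcal L_{\max}\le\delta)\to0$.

Slowly drifting labels are therefore lost through extinction. All nodes enter an ambiguous set, after which a reappearing community cannot be identified.

### 2.4 Stability Properties

We next characterise the models that are protected from switching.

**Corollary 1.** Under Assumptions 1–3:

(i) $0<\Gamma_{\rm on}\le\Gamma_{\max}\le\Gamma_{\rm avg}$, and each finite exponent is a minimum over finitely many switches.

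(ii) Each of $\Gamma_{\rm on}$ and $\Gamma_{\max}$ is infinite if and only if $B_{11},\dots,B_{KK}$ are distinct.

(iii) $\Gamma_{\rm avg}=\infty$ if and only if $G$ is trivial. In that case $\mathcal L_{\rm avg}\to0$ is achievable for every sequence $T\ge2$.

By (ii), the distinctness condition of Matias and Miele (2017) is both necessary and sufficient to exclude switching over all exponential horizons. A matrix $B$ with no symmetry need not satisfy it. By (iii), attributes that break the symmetries of the model remove permanent switching, however weak they are.

### 2.5 Parameter Selection

For fixed drift we take $\ell=1$, $\alpha=0$ and $\kappa=(n\rho)^{-1/20}$. The attributes then enter through the likelihood in Step 4.

For slow drift we take $\alpha=1$ and

$$
\ell=\big\lceil\varepsilon^{-1}\max(\sqrt\chi,1/n)\big\rceil,\qquad \chi=\varepsilon\max\{1,(n\rho)^{-1}\}\to0 .
$$

Then $\ell\to\infty$, $\ell n\rho\to\infty$ and $1/n\le\ell\varepsilon\to0$. We let $\kappa\to0$ slowly enough that

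$$
\kappa^{18}\min(\ell,\ell n\rho,n)\to\infty,\qquad \kappa^9\log\frac1{\ell\varepsilon}\to\infty .
$$

This version of ALD does not use $Q$.

## 3 Examples

### 3.1 Planted Partition Model

Let $B$ have one value on the diagonal and a different value off it. At each step a node keeps its label with probability $\eta\in(0,1)$ and otherwise redraws it uniformly, as in Ghasemian et al. (2016). Assumptions 1 and 3 hold.

**Corollary 2.** Without attributes,

$$
\Gamma_{\rm on}=\Gamma_{\max}=\Gamma_{\rm avg}=-\log\Big(1-\tfrac2K\big(\sqrt{\Pi_{11}}-\sqrt{\Pi_{12}}\big)^2\Big).
$$

For $K=2$, let $I_\eta=-\log(1-\eta^2)$ and $h=\sum_x\sqrt{f_1(x)f_2(x)}$. The exponents are as follows.

| Attributes | $\Gamma_{\rm on}$ | $\Gamma_{\max}$ | $\Gamma_{\rm avg}$ |
|---|---|---|---|
| $f_1=f_2$ | $I_\eta/2$ | $I_\eta/2$ | $I_\eta/2$ |
| $f_1\ne f_2$ | $I_\eta/2-\log h$ | $I_\eta-\log h$ | $\infty$ |

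As $\eta\to1$, the unattributed exponent tends to $-\log(1-2/K)$, in agreement with Theorem 2. As $K\to\infty$ it is asymptotic to $2\eta/K$, so the logarithm of the horizon scales with the size of a community.

### 3.2 Method Comparison

Consider matching two communities by maximum overlap, even with the exact partitions. The labels switch as soon as more than half of the nodes move in one step. By Cramér's theorem this has probability $e^{-nI_\eta/2+o(n)}$, independently across steps.

Overlap matching is therefore optimal without attributes and suboptimal with them. With informative attributes, the optimal worst-case exponent is more than twice as large, because a competing path must switch and then switch back.

### 3.3 Implementation and Efficiency

Step 2 is a semidefinite program, and Frobenius accuracy $1$ suffices for Proposition 1 below. Each list has at most $(n+1)^K$ members. Step 4 is a dynamic program with $O(n^{2K+1})$ operations per window. The online form only needs the first labelling of each surviving path, so it has the same cost.

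## 4 Conclusion

We have found the exact exponential rate at which label switching becomes unavoidable, together with an efficient estimator that attains it. The rate depends on local symmetries of the connectivity matrix, and attributes can change it discontinuously.

Our results assume fixed $K$ and known parameters. Some knowledge of the dynamics is unavoidable: for two symmetric unattributed communities, label correlations $\eta$ and $-\eta$ give the same law of the data. We have not determined the exact exponent at bounded degree and fixed drift, where even the partitions cannot be recovered consistently.

# Supplementary Material

## A Proof of Theorem 1

Throughout, $n$ is sufficiently large. Put $p_0=\frac12\min_a\pi_a$, and call a labelling *balanced* if every community has at least $p_0n$ nodes. Each $Z^t$ is balanced with probability $1-o(1)$. If $z$ is balanced and $\tau\ne\tau'$, then $d(\tau z,\tau'z)\ge p_0$. Propositions 1, 2 and 5 apply in both drift regimes.

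**Proposition 1.** Condition on the labels. Let $z$ be the first labelling in a window $I$, and suppose at most $\kappa^9n$ nodes change label within $I$. Then $\|\hat M-M_\alpha(z)\|_F\le\kappa^4n$ with probability $1-e^{-\omega(n)}$, uniformly in the labels.

*Proof.* Write $\|N\|_{\infty\to1}=\max_{v,v'\in\{\pm1\}^n}v^\top Nv'$. For fixed $v,v'$, the quantity $v^\top(\bar A-\mathbb E\bar A)v'$ is a sum of independent centred terms. They are bounded by $2/(\ell\rho)$ and have total variance at most $2n^2/(\ell\rho)$. Bernstein's inequality and a union bound give

$$
\mathbb P\big(\|\bar A-\mathbb E\bar A\|_{\infty\to1}>\kappa^9n^2\big)\le4^n\exp(-\kappa^{18}\ell\rho n^2/6)=e^{-\omega(n)}.
$$

The matrices $\mathbb E\bar A$ and $M(z)$ differ in at most $2\kappa^9n^2+n$ entries, each by at most $1$.

Grothendieck's inequality states that $|\sum_{ij}N_{ij}\langle X_i,Y_j\rangle|\le2\|N\|_{\infty\to1}$ for vectors $X_i,Y_j$ of norm at most $1$. Let $\hat M_0$ be the projection of $\bar A$ onto $\mathcal M$. Outside the event above, convexity gives

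$$
\|\hat M_0-M(z)\|_F^2\le\langle\bar A-M(z),\hat M_0-M(z)\rangle\le4\sqrt K\,(3\kappa^9n^2+n).
$$

If $\alpha=1$, apply Hoeffding's inequality to the inner product of $\hat F-\mathbb E\hat F$ with each sign matrix. The entrywise $\ell_1$ norm of $\hat F-\mathbb E\hat F$ exceeds $\kappa^9n$ with probability at most $2^{n|\mathcal X|}e^{-\kappa^{18}\ell n/2}=e^{-\omega(n)}$. The same norm of $\mathbb E\hat F-F(z)$ is at most $2\kappa^9n$. Entries of $\hat F-F(z)$ lie in $[-1,1]$, so $n\|\hat F-F(z)\|_F^2\le3\kappa^9n^2$.

Both contributions are $o(\kappa^8n^2)$. ∎

**Proposition 2.** If $\|\hat M-M_\alpha(z)\|_F\le\kappa^4n$, the list has the following properties.

(i) It contains a labelling $y_*$ with $d(y_*,z)\le\kappa$.

(ii) For each member $y$ there is a local symmetry $(u,D)$ such that all but $K^2\kappa n$ nodes satisfy $z_i\in D$ and $y_i=uz_i$. If $\alpha=1$, then also $f_{ua}=f_a$ for $a\in D$.

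(iii) It is closed under relabelling by $H$.

*Proof.* (i) Call a community large if it has at least $\kappa^3n$ nodes. By Assumption 1, rows of $M_\alpha(z)$ from distinct large communities are at distance at least $\sigma=\zeta\sqrt{\kappa^3n}$. At most $16\kappa^5n/\zeta^2<\kappa^3n$ rows of $\hat M$ have error at least $\sigma/4$. Call the other rows accurate.

Choose an accurate centre in each large community, with its true label. Every accurate node of a large community is then labelled correctly, so $d(y_*,z)\le(K+1)\kappa^3\le\kappa$. Since $\|M_\alpha(y)-M_\alpha(z)\|_F^2\le4n^2d(y,z)$ for every $y$,

$$
\|\hat M-M_\alpha(y_*)\|_F\le\big(\kappa^4+2\sqrt{(K+1)\kappa^3}\big)n\le\zeta\kappa n/2 .
$$

(ii) A member $y$ satisfies $\|M_\alpha(y)-M_\alpha(z)\|_F<\zeta\kappa n$. Let $R$ be the set of pairs $(a,b)$ such that $(z_i,y_i)=(a,b)$ for at least $\kappa n$ nodes.

If $(a,b),(a',b')\in R$, then $B_{aa'}=B_{bb'}$, since otherwise $\kappa^2n^2$ entries would differ by at least $\zeta$. If $\alpha=1$, then likewise $f_a=f_b$, since otherwise the attribute columns would contribute at least $\zeta^2\kappa n^2$ to the squared norm.

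If $(a,b),(a,b')\in R$, then $B_{bb}=B_{bb'}=B_{b'b'}=B_{aa}$, so $b=b'$ by Assumption 1. The same holds with the coordinates exchanged. Thus $R$ is the graph of an injection on some set $D$, which we extend to a permutation $u$. Pairs outside $R$ account for at most $K^2\kappa n$ nodes.

(iii) The nearest-centre labellings are closed under $S_K$, and $M_\alpha(\gamma y)=M_\alpha(y)$ for $\gamma\in H$. ∎

For the next two propositions, suppose Assumptions 1–3 hold. Given a pattern $\mathbf u$, let $N(\omega)=\#\{r:a_r\notin D_r\}$ and

$$
\beta_{s,w}(\mathbf u)=\sum_\omega P(\omega)^{1-s}P(\mathbf u\omega)^sw^{N(\omega)},\qquad s,w\in[0,1].
$$

With $0^0=1$, we have $\beta=\min_s\beta_{s,0}$. Two consecutive terms of a pattern form a *clean pair* if both equal $(\gamma,[K])$ for the same $\gamma\in G$. A pattern with no clean pair is *irregular*.

**Proposition 3.**

(i) The value $\beta_{s,w}(\mathbf u)$ is at most the corresponding sum computed from the marginal law on any subset of the times.

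(ii) There is $\theta\in(0,1)$ such that $\beta_{1/2,w}(\mathbf u)\le\theta^L$ for every irregular pattern of length $L$ and every $w\le1/2$.

*Proof.* (i) Drop the weights at the omitted times, and apply Hölder's inequality to the sum over the omitted coordinates. Each $u_r$ is a bijection, so both factors sum to the required marginals.

(ii) First let $L=1$. By Cauchy–Schwarz, $\beta_{1/2,1/2}\le1$. Since $P>0$, equality forces $D_0=D_1=[K]$ and $P(\mathbf u\omega)=P(\omega)$ for all $\omega$. Then $u_0,u_1\in H$, and together they preserve the joint law of two consecutive labels. Assumption 3 gives $u_0=u_1\in G$, so the pair is clean. There are finitely many pairs, so all irregular ones have $\beta_{1/2,1/2}\le\theta_0$ for some $\theta_0\in(0,1)$.

Choose $m\ge2$ with $(\Pi^{m-1})_{ab}\le\theta_0^{-1/2}\pi_b$ for all $a,b$. Retain only the $J=\lceil L/m\rceil$ pairs of times $(jm,jm+1)$, $0\le j<J$. By the Markov property, their joint law is at most $\theta_0^{-J/2}$ times the product of their marginal laws. Part (i) gives $\beta_{1/2,w}\le\theta_0^{J/2}$, so we may take $\theta=\theta_0^{1/(2m)}$. ∎

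Suppose now that every list has the properties in Proposition 2, and attach a local symmetry $(u_t,D_t)$ to each decoded $\hat Z^t$. A *run* is a maximal interval $[t_0,t_1]$, with $t_1>t_0$, on which these form an irregular pattern. If $t_0>1$, then $u_{t_0}\in G$ and $D_{t_0}=[K]$. The same holds at $t_1$ if $t_1<T$.

**Proposition 4.** There are events $\mathcal E(t,\mathbf u)$, depending only on the true labels and attributes on $[t,t+L]$, with the following properties.

(i) If a run starts at $t$ and has pattern $\mathbf u$, then $\mathcal E(t,\mathbf u)$ occurs.

(ii) $\mathcal E(t,\gamma\mathbf u)=\mathcal E(t,\mathbf u)$ for $\gamma\in G$, where $\gamma\mathbf u=(\gamma u_r,D_r)_r$.

(iii) $\mathbb P(\mathcal E(t,\mathbf u))\le\big(\beta_{s,\kappa}(\mathbf u)e^{\xi L}\big)^n$ for all $s\in[0,1]$, where $\xi\to0$ does not depend on $t$, $s$ or $\mathbf u$.

*Proof.* Consider a run $[t_0,t_1]$ of length $L=t_1-t_0$. Put $\gamma_0=u_{t_0}$ if $t_0>1$, and $\gamma_1=u_{t_1}$ if $t_1<T$. Define a competing path by

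$$
y^t=\gamma_0^{-1}\hat Z^t\ \ (t<t_0),\qquad y^t=y_*^t\ \ (t_0\le t\le t_1),\qquad y^t=\gamma_1^{-1}\hat Z^t\ \ (t>t_1).
$$

It passes through the lists, so $\Lambda(\hat Z)\ge\Lambda(y)$.

On the run, replace $\hat Z^t$ by $u_tZ^t$ and $y_*^t$ by $Z^t$. This changes at most $(K^2+1)\kappa n(L+1)$ labels. Each change alters $\Lambda$ by a bounded amount, because $\pi$, $\Pi$ and the $f_a$ are positive.

After the replacement, the two paths differ by $\gamma_0$ up to time $t_0$ and by $\gamma_1$ from time $t_1$ onwards, whenever these are defined. The conditional laws of the past given time $t_0$, and of the future given time $t_1$, are invariant under $G$. Those factors therefore cancel. Writing $\omega_i$ for the true trajectory of node $i$ on the run, we obtain, for a constant $c_1$,

$$
\sum_i\log\frac{P(\mathbf u\omega_i)}{P(\omega_i)}\ge-c_1\kappa nL,\qquad \sum_iN(\omega_i)\le2K^2\kappa nL .
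$$

The second inequality comes from Proposition 2(ii). Define $\mathcal E(t_0,\mathbf u)$ by these two inequalities, so that (i) and (ii) hold.

For (iii), apply Markov's inequality to $\prod_i\big(P(\mathbf u\omega_i)/P(\omega_i)\big)^s\kappa^{N(\omega_i)}$, whose mean is $\beta_{s,\kappa}(\mathbf u)^n$. This gives $\xi=c_1\kappa+2K^2\kappa\log(1/\kappa)$. ∎

We turn to the converse. For a configuration $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$, write $P^n(\boldsymbol\omega)=\prod_iP(\omega_i)$.

**Proposition 5.** Fix $\kappa_0>0$. Let $\mathbf u$ be a switch of length $L$, and let $\Omega$ be a set of configurations. Suppose that in each member of $\Omega$:

- all labels at step $r$ lie in $D_r$, for every $r$;
- at some step $r$, the permutation $u_r$ changes the labels of at least $\kappa_0n$ nodes.

Put

$$
m(\boldsymbol\omega)=\mathbf 1_\Omega(\boldsymbol\omega)\min\{P^n(\boldsymbol\omega),P^n(\mathbf u\boldsymbol\omega)\},\qquad \mu=\sum_{\boldsymbol\omega}m(\boldsymbol\omega).
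$$

Let $g\ge1$ be an integer such that $(\Pi^j)_{ab}\le(1+n^{-2})\pi_b$ for all $a,b$ and all $j\ge g$. The objects $\mathbf u,\Omega,g$ may depend on $n$. If $\mu T/(L+g)\to\infty$, then the following hold with $\delta=\min(\kappa_0,p_0)/100$.

(i) $\mathbb P(\mathcal L_{\max}\le\delta)\to0$ for every online estimator, and for every estimator if $\mathbf u$ is closed.

(ii) $\limsup\mathbb P(\mathcal L_{\rm avg}\le\delta)\le1/4$ for every estimator if $\mathbf u$ is permanent.

*Proof.* The bounds below are uniform over estimators, so we may condition on any internal randomness. Take $J=8\lfloor T/(16(L+g))\rfloor$ blocks $[t_j,t_j+L]$, where $t_j=\lceil T/2\rceil+(j-1)(L+g)$. Let $\boldsymbol\omega_j$ be the configuration in block $j$, and define

$$
V_j=\frac{m(\boldsymbol\omega_j)}{P^n(\boldsymbol\omega_j)},\qquad W_j=\frac{m(\mathbf u^{-1}\boldsymbol\omega_j)}{P^n(\boldsymbol\omega_j)} .
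$$

Both lie in $[0,1]$ and have mean $\mu$. For $j\ne l$, the choice of $g$ gives $\mathbb EV_jV_l\le(1+n^{-2})^n\mu^2$, and likewise for $W$. Since $J\mu\to\infty$, for any deterministic set $\mathcal J$ of at least $J/8$ blocks,

$$
\frac1{|\mathcal J|\mu}\sum_{j\in\mathcal J}V_j\to1,\qquad \frac1{|\mathcal J|\mu}\sum_{j\in\mathcal J}W_j\to1\qquad\text{in }L^2. \tag{1}
$$

Let $\Phi_j$ be the bijection on label arrays that applies the identity before block $j$, applies $u_r$ at time $t_j+r$, and applies $u_L$ afterwards. Suppose $\mathbf u$ is closed and $\boldsymbol\omega_j\in\Omega$. Then $\Phi_j$ preserves all edge probabilities. It also preserves the conditional probabilities of the past and of the future given the block. It therefore multiplies the joint probability of $(Z,A,C)$ by $P^n(\mathbf u\boldsymbol\omega_j)/P^n(\boldsymbol\omega_j)$. A change of variables gives

$$
\mathbb E\big[\varphi(\Phi_jZ,A,C)\,V_j\big]=\mathbb E\big[\varphi(Z,A,C)\,W_j\big] \tag{2}
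$$

for every function $\varphi$. For an arbitrary switch, the same argument proves (2) whenever $\varphi$ depends only on times up to $t_j+L$.

(i) Let $S_j$ be the event that $Z^1$ is balanced and that some $\tau$ satisfies $d(\hat Z^t,\tau Z^t)\le\delta$ for all $t\le t_j+L$. Define $S_0$ in the same way, using $t\le t_1$. These events are decreasing, and $\tau$ is determined by $Z^1$ and $\hat Z^1$.

With the data held fixed, $S_{j-1}$ is invariant under $\Phi_j$. If $V_j>0$, then $Z$ and $\Phi_jZ$ cannot both belong to $S_j$. Indeed, they would share the same $\tau$, but they differ by at least $\kappa_0>2\delta$ at some time in block $j$. In both cases of (i), identity (2) applies to the indicator of $S_{j-1}\setminus S_j$. Hence

$$
\mathbb E[\mathbf 1_{S_{j-1}}V_j]\le\mathbb E\big[\mathbf 1_{S_{j-1}\setminus S_j}(V_j+W_j)\big]\le2\,\mathbb P(S_{j-1}\setminus S_j).
$$

Summing over $j$ gives $\mathbb E[\mathbf 1_{S_J}\sum_jV_j]\le2$. By (1), $\mathbb P(S_J)\to0$, which proves (i).

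(ii) Let $S$ be the event that $\mathcal L_{\rm avg}\le\delta$ and that at most $\delta T$ of the $Z^t$ are unbalanced. By Markov's inequality, the second condition has probability $1-o(1)$.

Fix the data and an array $Z'$. Suppose $Z=\Phi_j^{-1}Z'$ and $\tilde Z=\Phi_l^{-1}Z'$ both belong to $S$, with $j<l$. Then some $\tau$ satisfies

$$
\sum_td(\tilde Z^t,\tau Z^t)\le2\delta T .
$$

The arrays agree for $t\le t_1$, and $p_0(1/2-\delta)>2\delta$, so $\tau=\mathrm{id}$. Between blocks $j$ and $l$ we have $\tilde Z^t=u_LZ^t$, with $u_L\ne\mathrm{id}$. There are therefore at most $\delta T+2\delta T/p_0\le0.03T$ such times.

Divide the blocks into eight consecutive groups of equal size. Each group spans $(1-o(1))T/16$ times. Thus all $j$ with $\Phi_j^{-1}Z'\in S$ lie in two adjacent groups. By (2) and then (1),

$$
\mathbb E\Big[\mathbf 1_S\sum_jV_j\Big]=\mathbb E\sum_j\mathbf 1\{\Phi_j^{-1}Z\in S\}\,W_j\le\big(\tfrac14+o(1)\big)J\mu .
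$$

By (1), the left side is $(\mathbb P(S)+o(1))J\mu$. ∎

**Proof of Theorem 1.** (a) Choose a finite $\Gamma_*$ with $\limsup n^{-1}\log T<\Gamma_*<\Gamma$. Since $T=e^{O(n)}$, Propositions 1 and 2 apply to all snapshots with probability $1-o(1)$.

There are at most $(K!\,2^K)^{L+1}$ patterns of length $L$. By Propositions 3 and 4, for all $t$ and $L$,

$$
\sum_{\mathbf u\text{ irregular of length }L}\mathbb P(\mathcal E(t,\mathbf u))\le(K!\,2^K)^{L+1}(\theta e^\xi)^{nL}\le\theta^{nL/2}. \tag{3}
$$

So, with probability $1-o(1)$, none of these events occurs on an interval starting at $1$ or ending at $T$. In particular, no run touches the boundary.

Now consider the irregular switches in the class that defines $\Gamma$. Choose $L_0$ with $\theta^{L_0/2}\le e^{-\Gamma_*}$. By (3), those longer than $L_0$ contribute $O(e^{-n\Gamma_*})$ at each starting time. There are finitely many others. For each of them, take the minimising $s$ in Definition 3. Then $\beta_{s,\kappa}\to\beta\le e^{-\Gamma}$, so these also contribute $O(e^{-n\Gamma_*})$. By a union bound over starting times, with probability $1-o(1)$ none of the corresponding events occurs.

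Normalise the pattern of an interior run by multiplying it by $u_{t_0}^{-1}\in G$. If $u_{t_1}\ne u_{t_0}$, the result is a permanent switch. Permanent switches belong to all three classes and have been excluded. Hence all clean pairs carry the same $\gamma\in G$, and $d(\hat Z^t,\gamma Z^t)\le K^2\kappa$ outside the runs. We finish each case separately.

- *Average loss.* By (3), the runs cover at most $\sum_{t,\mathbf u}(L+1)\mathbf 1_{\mathcal E(t,\mathbf u)}$ times, summed over irregular patterns, and this sum has mean at most $T\sum_L(L+1)\theta^{nL/2}=o(T)$.
- *Maximum loss.* A normalised run that moves a label would be a closed switch. So $u_t=\gamma$ on $D_t$ at every time, and $\mathcal L_{\max}\le K^2\kappa$.
- *Online estimation.* The lists and the events $\mathcal E$ do not depend on the horizon, so we may apply the argument to all horizons $t\in[2,T]$ at once. For each horizon, the first pair is clean and all clean pairs carry one $\gamma^{(t)}\in G$. A normalised run ending at $t$ is not an open switch. Thus the first and last decoded labellings are within $K^2\kappa$ of $\gamma^{(t)}Z^1$ and $\gamma^{(t)}Z^t$. If $Z^1$ is balanced, the relabelling step replaces $\gamma^{(t)}$ by $\gamma^{(2)}$. Hence $\mathcal L_{\max}\le K^2\kappa$.

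(b) Choose a switch in the relevant class with $-\log\beta(\mathbf u)<\liminf n^{-1}\log T$. Let $\mathcal T$ be the finite set of trajectories with $a_r\in D_r$ for all $r$. For a distribution $\nu$ on $\mathcal T$, put

$$
E_0(\nu)=\sum_\omega\nu(\omega)\log\frac{\nu(\omega)}{P(\omega)},\qquad
E_1(\nu)=\sum_\omega\nu(\omega)\log\frac{\nu(\omega)}{P(\mathbf u\omega)} .
$$

The function $(1-s)E_0+sE_1$ is continuous, convex in $\nu$ and linear in $s$. Its minimum over $\nu$ is $-\log\beta_{s,0}(\mathbf u)$. The minimax theorem therefore gives

$$
\min_\nu\max\{E_0(\nu),E_1(\nu)\}=-\log\beta(\mathbf u).
$$

By continuity, we can choose $\nu$ with full support and $\max\{E_0(\nu),E_1(\nu)\}<\liminf n^{-1}\log T$.

Let $\Omega$ be the set of configurations with empirical distribution $\nu_n$, where $\nu_n\to\nu$. It has at least $(n+1)^{-|\mathcal T|}\exp(-n\sum\nu_n\log\nu_n)$ members (Cover and Thomas, 2006, Theorem 11.1.3). Hence

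$$
\mu\ge\exp\big(-n\max\{E_0(\nu),E_1(\nu)\}-o(n)\big).
$$

The conditions on $\Omega$ hold with $\kappa_0=\frac12\min_\omega\nu(\omega)$, and geometric mixing allows $g=n$. Then $\mu T/(L+g)\to\infty$, and Proposition 5 completes the proof. ∎

## B Proof of Theorem 2

Let $q_+=\max_a|Q_{aa}|$ and $q_-=\min_{a\ne b}Q_{ab}$.

(a) There are at most $T/\ell\le n\varepsilon T=e^{O(n)}$ windows. The probability that more than $\kappa^9n$ nodes move within a given window and its successor is at most

$$
2^n(4\ell\varepsilon q_+)^{\kappa^9n}=e^{-\omega(n)}.
$$

With probability $1-o(1)$ this never happens, the bound in Proposition 1 holds in every window, and $Z^1$ is balanced.

At any given time, the probability that all but $4K^2\kappa n$ nodes lie in a given set $U$ is at most $e^{o(n)}\pi(U)^{(1-4K^2\kappa)n}$. By the hypothesis on $T$, with probability $1-o(1)$ this happens for no ambiguous set at the start of any window. We work on all these events.

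Let $y^j$ be the labelling chosen in window $j$. Since $Z^1$ is balanced, the local symmetry attached to $y^1$ is $(\tau,[K])$ with $\tau\in H$. Let $z^j$ be the true labelling at the start of window $j$, relabelled by $\tau$. Relabelling by $H$ preserves $M_\alpha$ and the family of ambiguous sets, so the statements above also hold for the $z^j$.

We prove by induction that $d(y^j,z^j)\le K^2\kappa$. This holds for $j=1$. If it holds for $j$, then $d(y^j,z^{j+1})\le(K^2+1)\kappa$. Proposition 2(i) and the choice of $y^{j+1}$ give $d(y^{j+1},y^j)\le(K^2+2)\kappa$. Therefore

$$
d(y^{j+1},z^{j+1})\le(2K^2+3)\kappa .
$$

Let $(u,D)$ be the local symmetry relating $y^{j+1}$ to $z^{j+1}$, and put $U=\{c\in D:uc=c\}$. All but $(3K^2+3)\kappa n\le4K^2\kappa n$ nodes of $z^{j+1}$ have labels in $U$.

Suppose there is $a\in D\setminus U$, and let $b=ua$. Then $b\ne a$, and $b\notin U$ because $u$ is injective. Proposition 2(ii) gives $B_{aa}=B_{bb}$, $f_a=f_b$, and $B_{ac}=B_{bc}$ for $c\in U$. So $U$ is ambiguous, which has been excluded. Hence $U=D$, and Proposition 2(ii) completes the induction. It follows that $\mathcal L_{\max}\le K^2\kappa+\kappa^9$.

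(b) Take an ambiguous set $U$ attaining $\Gamma_{\rm slow}$, with associated labels $a,b$. For a small constant $v>0$, let $k=\lfloor v/\varepsilon\rfloor$ and $L=2k$. Consider the closed switch whose two end terms are $(\mathrm{id},[K])$ and whose other terms are $((a\,b),U\cup\{a\})$.

Let $\Omega$ consist of the following configurations, with arbitrary attributes.

- Each of the first $\lceil\kappa_0n\rceil$ nodes starts at a label in $U$, jumps to $a$ at one of the steps $1,\dots,k$, and returns to its starting label at one of the steps $k+1,\dots,2k$. It makes no other jump.
- Every other node keeps one label in $U$ throughout.

The conditions on $\Omega$ in Proposition 5 hold, the second at step $k$. Since $f_a=f_b$, the attributes have the same conditional law before and after the switch, so they sum to one in $\mu$. Each jump has probability at least $\varepsilon q_-$, and each stay has probability at least $1-\varepsilon q_+$. Therefore

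$$
\mu\ge\pi(U)^n(1-\varepsilon q_+)^{2kn}(k\varepsilon q_-)^{2\lceil\kappa_0n\rceil},
$$

and so

$$
\liminf n^{-1}\log\mu\ge-\Gamma_{\rm slow}-2vq_++2\kappa_0\log(vq_-).
$$

Choosing $v$ and then $\kappa_0$ small brings the right side arbitrarily close to $-\Gamma_{\rm slow}$.

All entries of $\Pi$ are at least $\varepsilon q_-$, so the chain is within $(1-\varepsilon q_-)^j$ of $\pi$ in total variation after $j$ steps. We may therefore take $g=\lceil n/\varepsilon\rceil$. Then $T/(L+g)$ has order $\varepsilon T/n$, so $\mu T/(L+g)\to\infty$. Proposition 5(i) applies. ∎

## C Proofs of the Corollaries

**Proof of Corollary 1.** (i) Truncating a closed switch at a term that moves a label gives an open switch. By Proposition 3(i), this does not decrease $\beta$. Every permanent switch is closed. These two facts give the ordering.

Now split a switch at its clean pairs, and normalise each resulting irregular piece to start at the identity. If the switch is open, closed or permanent, then at least one piece is a switch of the same kind. Its $\beta$ is no smaller, by Proposition 3(i). Only irregular switches therefore matter, and these satisfy $\beta\le\theta^L$. Hence the exponents are positive, and only boundedly many lengths can contribute to a finite infimum.

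(ii) If the diagonal entries are distinct, no local symmetry moves a label, so there are no switches. If $B_{aa}=B_{bb}$ with $a\ne b$, then

$$
(\mathrm{id},[K]),\ \big((a\,b),\{a\}\big),\ (\mathrm{id},[K])
$$

is a closed switch with $\beta>0$. Thus $\Gamma_{\rm on}\le\Gamma_{\max}<\infty$.

(iii) A permanent switch ends in some $\gamma\in G\setminus\{\mathrm{id}\}$. Conversely, any such $\gamma$ gives the permanent switch $(\mathrm{id},[K]),(\gamma,[K])$, which has $\beta>0$.

If $G$ is trivial, run ALD separately on consecutive groups of two or three snapshots. The proof of Theorem 1(a) shows that each group is recovered up to an element of $G$, with error at most $K^2\kappa$, with probability $1-o(1)$. Hence $\mathbb E\mathcal L_{\rm avg}\to0$ for every $T\ge2$. ∎

**Proof of Corollary 2.** Without attributes, $G=S_K$. Every switch has consecutive terms with $u_r\ne u_{r+1}$. Let $j\ge2$ be the number of labels on which these two permutations differ. Restricting to those two times and taking $s=1/2$ and $w=1$ gives

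$$
\beta\le\frac1K\sum_{a,b}\sqrt{\Pi_{ab}\,\Pi_{u_ra,\,u_{r+1}b}}=1-\frac jK\big(\sqrt{\Pi_{11}}-\sqrt{\Pi_{12}}\big)^2 .
$$

If all $D_r=[K]$ and all $u_r$ are involutions, then $\beta_{s,0}$ is convex in $s$ and symmetric about $1/2$, so its minimum is at $s=1/2$. The permanent switch $(\mathrm{id},[K]),((1\,2),[K])$ therefore attains the bound with $j=2$. This proves the first formula. It also gives the first row of the table, since uninformative attributes sum out and $4\Pi_{11}\Pi_{12}=1-\eta^2$ when $K=2$.

Now let $K=2$ and $f_1\ne f_2$. Then $G$ is trivial, so $\Gamma_{\rm avg}=\infty$. The sum $\beta_{1/2,1}$ factorises. Each step with $u_r\ne u_{r+1}$ contributes $\sqrt{1-\eta^2}$, each time with $u_r\ne\mathrm{id}$ contributes $h$, and all other factors equal $1$.

An open switch has at least one factor of each kind. A closed switch has at least two of the first kind and one of the second. The sequences $(\mathrm{id},(1\,2))$ and $(\mathrm{id},(1\,2),\mathrm{id})$, with all $D_r=[2]$, attain these bounds. ∎
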